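# Which merging semantics can be learned by examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Past mergings carry information on the reliability of the sources, and the reason for extracting it is to perform later mergings. This article determines when that can be done. In the semantics considered, weighted sources are arranged in priority classes, the distance is drastic or Hamming, and distances within a class are compared by a fixed preorder. A semantics is *learnable* if its results can be predicted with errors and memory polynomial in the number of sources, the number of variables and the bit length of the weights. **It is learnable if and only if the preorder is total.** Weighted sums are therefore learnable, and priority base merging is not. For the latter, there are examples with $m$ sources, of size polynomial in $m$ and $s$, such that a learner with $s$ bits of memory needs $2^{\Omega(m)}/\sqrt{s}$ of them to guess a single variable of the next result with probability $2/3$. This bound needs no complexity assumption. If one-way functions exist, polynomial-time learners fail even with unrestricted memory.

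## 1 Introduction

Merging conflicting information requires some knowledge of how much each source can be trusted. This is usually expressed by weights [15] or by priorities [4, 6]. Liberatore [18] proposed to derive it from examples: when the correct result of a merging is known, one searches for weights or priorities that generate it, and uses them in the mergings that follow.

**Example 1.** Some databases are integrated every night, and an operator repairs the outcome in the morning. The system compares its outcome with the repaired one, updates its assessment of the databases and discards the data. The operator expects repairs to become rare.

The analysis in [18] concerns the first half of this proposal, *obtainability*: does some reliability generate a given result? It covers weighted sums of distances from two sources and priority base merging. The present article concerns the second half. Suppose that all examples are generated by the same hidden reliability, so that obtainability is guaranteed. Can a system learn to merge?

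The system is given much freedom. It sees the entire result of every past merging. What it remembers need not be weights or priorities, and it may predict by any method. Still, the two semantics of [18] have opposite answers.

The difference is in what a correction says. If models are totally preordered, a model that is missing from the result is worse than every model of the result. Each error then reveals a comparison. Priority base merging leaves some models incomparable. A missing model is worse than *some* model of the result, and the correction does not say which. It turns out that this information can be hidden completely.

The results below are for the drastic and the Hamming distance. Priority classes are compared lexicographically, and the distances within a class by a preorder, called the aggregation, under which distance zero is strictly better than a positive distance.

1. If the aggregation is total, $m\log_2(mW)$ corrections suffice for $m$ sources of weight at most $W$, with polynomial memory. For weighted sums and similar aggregations, polynomially many corrections suffice with no bound on the weights, in time polynomial in the size of the examples and the number of models (Theorems 1 and 2).

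2. If it is not total, merging is *universal*. A priority ordering of $O(q)$ sources can encode a string of $q$ bits so that, for every Boolean function of the string, some example reveals the value of that function and nothing else (Theorem 3). For priority base merging, classes of at most two sources suffice.

3. Consequently, when the aggregation is not total, no summary of the past of size polynomial in the number of sources and variables can replace the examples (Theorem 4). This is unconditional. Keeping all examples does not help a polynomial-time learner if one-way functions exist. If local pseudorandom generators of every polynomial stretch exist, this holds with a constant number of variables (Theorem 5).

4. The learnable semantics in this family are exactly those satisfying the merging postulate IC8 of Konieczny and Pino Pérez [16] (Theorem 6).

The lower bounds are for specially constructed examples, not for typical data.

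Preferences and reliability have also been derived from the history of revisions [19] and from the outcome of merging itself [20]. Kuželka, Davis and Schockaert [17] prove that fitting a stratification of a possibilistic base to given defaults is $\Sigma^p_2$-complete. Hardness of fitting does not exclude prediction by other means, while the lower bounds here do. Alon, Moran and Moran [1] learn rankings when each correction names a wrongly ordered pair, which is the information that a merging result may conceal.

Several tools come from learning theory. The protocol is Littlestone's mistake-bound model [21]. The positive results adapt the halving algorithm [21] and the cutting-plane learner of Maass and Turán [22]. Deriving hardness of prediction from cryptography is classical [10, 14], and Daniely and Vardi [5] do it from local generators. Memory lower bounds for learning were developed by Steinhardt, Valiant and Wager [26], Raz [23], and Garg, Raz and Tal [8]; the one needed here has a short direct proof in the same spirit. The main new ingredient is the construction behind Theorem 3.

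Section 2 gives the definitions. Sections 3 and 4 deal with total and partial aggregations. Section 5 shows two ways around the negative results, and Section 6 concludes.

## 2 Preliminaries

A *profile* is a list of consistent propositional formulae $K_1,\ldots,K_m$ over $n$ variables, one for each source. The drastic distance $d(I,K)$ is $0$ if $I\models K$ and $1$ otherwise. The Hamming distance is the least number of variables to be changed in $I$ to satisfy $K$. The largest possible distance is denoted by $D$; it is at most $n$. The *distance vector* of $I$ is $(d(I,K_1),\ldots,d(I,K_m))$.

**Definition 1.** An *aggregation* gives, for every length, a preorder $\preceq$ on the vectors of distances of that length. The only requirement is that $(0)\prec(j)$ for every distance $j>0$. It is *total* if every two vectors of the same length are comparable, and *partial* otherwise. A *semantics* is one of the two distances together with an aggregation.

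A *reliability* is a partition of the sources into classes $P(1),\ldots,P(r)$, together with a positive integer weight $w_i$ for each source. A *priority ordering* is a reliability whose weights are all one. The vector of $I$ on a class lists the distances $d(I,K_i)$ from the sources of that class by increasing $i$, each repeated $w_i$ times.

Models are compared lexicographically. If their vectors are equivalent on all classes, the models are equivalent. Otherwise, the first class where the vectors are not equivalent decides: $I<J$ if the vector of $I$ is strictly better there, and the models are incomparable if the vectors are. The resulting preorder is denoted by $\leq$. It depends only on the distance vectors, and it is total if the aggregation is. The *result* of merging is the set of minimal models.

Both semantics of [18] are of this form.

- The *weighted sum* has a single class and compares vectors by the sum of their entries. This aggregation is total.
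- *Priority base merging* uses the drastic distance and compares vectors componentwise. The minimal models are those of the preferred maximally consistent subsets of the profile. This aggregation is partial, since $(0,1)$ and $(1,0)$ are incomparable.

Maximum, leximax and sum of squares are other total aggregations. The semantics is always fixed, and constants may depend on it.

A *learner* works in rounds against a hidden reliability that never changes. In each round it receives a profile, predicts a set of models, and is then given a formula $R$ equivalent to the result. The profile and $R$ form an *example*. A round whose prediction differs from the result is a *correction*.

The *memory* of the learner is the number of bits it carries from one round to the next. Computation within a round is unlimited unless stated otherwise, and may be randomized. The learner knows $m$, $n$ and a bound $W$ on the weights.

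**Definition 2.** A semantics is *learnable* if, for some learner, the memory and the expected number of corrections are bounded by a polynomial in $m$, $n$ and $\log W$, for every reliability and every finite sequence of profiles.

The bound does not depend on the length of the formulae. This expresses the idea of Example 1: the learner retains an assessment of the sources rather than their data. Any list of weights and priorities fits in such a memory.

## 3 Weighted sum and other total aggregations

A *hypothesis* is an arbitrary binary relation $\leq'$ on distance vectors. It predicts the set $R'$ of the models $I$ such that $I\leq' J$ for all $J$. Under a total aggregation, every wrong prediction exposes a wrong comparison.

**Lemma 1.** *Let the aggregation be total. If $R'$ differs from the result $R$, the learner can identify two models $I$ and $J$ for which it knows one of the following:*

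1. *$I\leq J$ holds and $I\leq' J$ does not;*
2. *$J<I$ and $I\leq' J$ both hold.*

*Proof.* If some $I$ is in $R$ but not in $R'$, there is a $J$ such that $I\leq' J$ fails. By totality, a minimal model is less than or equal to every model, so $I\leq J$.

Otherwise, some $I$ is in $R'$ but not in $R$. Let $J$ be any model of $R$. Then $J<I$ by totality, and $I\leq' J$ because $I\in R'$. ∎

**Theorem 1.** *Every semantics with a total aggregation is learnable. At most $m\log_2(mW)$ corrections are made, and each requires storing two distance vectors and one bit.*

*Proof.* There are at most $(mW)^m$ reliabilities. The learner stores the comparisons found by Lemma 1, and calls *alive* the reliabilities that agree with all of them. Its hypothesis is that $u\leq' v$ if more than half of the alive reliabilities have $u\leq v$.

In both cases of the lemma, at most half of the alive reliabilities agree with the new comparison. The hidden one is always alive. ∎

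### 3.1 Algorithm

The learner of Theorem 1 enumerates reliabilities. This can be avoided for the usual aggregations.

**Definition 3.** An aggregation is *regular* if:

1. $u\preceq v$ implies $\pi u\preceq\pi v$ for every permutation $\pi$ of the positions;
2. $u\preceq v$ is equivalent to $(u,j)\preceq(v,j)$ for every distance $j$.

Sum, sum of squares, leximax and componentwise comparison are regular. The next lemma is a cancellation argument of the kind used by Scott [24].

**Lemma 2.** *If the aggregation is total and regular, then for every reliability there are integers $\gamma_{i,j}$ such that, for all $u,v\in\{0,\ldots,D\}^m$,*
$$u\leq v\quad\text{if and only if}\quad\sum_i\gamma_{i,u_i}\leq\sum_i\gamma_{i,v_i}.$$

*Proof.* First, every vector $u$ is equivalent to its permutations. If $u\preceq\pi u$ then $\pi u\preceq\pi^2u\preceq\cdots\preceq u$, because $\pi$ has finite order. The case $\pi u\preceq u$ is symmetric, and totality leaves no other.

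Second, comparisons can be concatenated. By regularity, $u\preceq v$ and $u'\preceq v'$ imply $(u,u')\preceq(v,u')\preceq(v,v')$. The conclusion is strict if one of the premises is.

Let $\#u$ be the vector that counts the occurrences of $0,\ldots,D$ in $u$. Consider all pairs $u\preceq v$ with entries at most $D$ and length at most $\sum_i w_i$. For each, impose on an unknown vector $g$ the inequality $g\cdot(\#v-\#u)\geq0$, with $1$ in place of $0$ if $u\prec v$.

If this finite system had no solution, by Farkas' lemma a nonnegative integer combination of the vectors $\#v-\#u$ would be zero, with a positive coefficient on some strict pair. Concatenating the pairs with these multiplicities would make a vector strictly better than one of its permutations. This is impossible.

The system therefore has a solution, which can be scaled to an integer one. By totality, vectors on a class are compared exactly as their integer scores $g\cdot\#u$. For source $i$ in class $P(h)$, set $\gamma_{i,j}=B^{r-h}w_ig_j$. If the integer $B$ is large enough, the sum compares the scores of the classes lexicographically. ∎

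The algorithm uses the following form of the ellipsoid method [11, Theorem 6.4.1]. Let $Q$ be a nonempty rational polyhedron. Suppose that an oracle, given a point, either confirms that it is in $Q$ or returns an inequality that is valid for $Q$ and violated by the point. Then a point of $Q$ can be found deterministically, in time polynomial in the dimension and in a given bound on the encoding length of each inequality defining $Q$.

**Theorem 2.** *If the aggregation is total and regular, a deterministic learner has corrections and memory polynomial in $m$ and $D$, whatever the weights are. For the weighted sum the bounds are polynomial in $m$ and $\log(D+1)$, and every prediction is the result of merging with some positive weights. In both cases, the time for a round is polynomial in the size of the example and in $2^n$.*

*Proof.* For a distance vector $u$, let $\varphi(u)$ be the vector of dimension $m(D+1)$ that is $1$ on the pairs $(i,u_i)$ and $0$ elsewhere. Let $Q$ be the set of the points $\gamma$ such that, for all distance vectors,
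$$\gamma\cdot(\varphi(v)-\varphi(u))\geq0\ \text{ if }u\leq v,\qquad\gamma\cdot(\varphi(v)-\varphi(u))\geq1\ \text{ if }u<v.$$
This polyhedron is nonempty by Lemma 2, and its inequalities have polynomial length.

The learner runs the ellipsoid method and plays the oracle. When a point $\gamma$ is queried, it adopts the hypothesis that compares vectors by $\gamma\cdot\varphi$, and keeps it until a correction occurs. Lemma 1 then provides an inequality of $Q$ that $\gamma$ violates, and this is the answer to the query.

All answers are valid, so the method halts after polynomially many. If it does halt, its output is in $Q$ and causes no further correction. The memory is the state of the method. Predictions and wrong pairs are found by enumerating models.

For the weighted sum, take $\varphi(u)=u$ and add the inequalities $\gamma_i\geq1$. The hidden weights are in $Q$. Queries that violate an added inequality are answered at once. ∎

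This theorem also covers priority base merging without ties. When all classes are singletons, componentwise comparison and sum coincide.

## 4 Priority base merging and other partial aggregations

In this section the aggregation is partial. Two incomparable vectors $u^0$ and $u^1$ are fixed. Their length is $k$, and $c\geq1$ is their largest entry. For priority base merging, $u^0=(0,1)$ and $u^1=(1,0)$.

All weights are one. A *block* is a class of $k$ consecutive sources, and a *marker* is a class made of a single source. An additional source, providing a formula $K_0$, is always alone in the first class.

### 4.1 From distances to formulae

The constructions are easier to describe by giving distance vectors directly. The following lemma turns them into formulae.

**Lemma 3.** *Let $G$ be a consistent formula over variables $V$. Assign a number $\delta_i(N)\in\{0,\ldots,c\}$ to every model $N$ of $G$ and every source $i\geq1$. Let $F_{ij}$ be formulae such that $N\models F_{ij}$ if and only if $\delta_i(N)\geq j$, for $1\leq j\leq c$. A profile over $c(|V|+1)$ variables can be built in polynomial time so that:*

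1. *the models of $K_0$ are extensions $I_N$ of the models $N$ of $G$, one for each $N$;*
2. *$d(I_N,K_i)=\delta_i(N)$;*
3. *the result of merging consists of the $I_N$ such that $\delta(N)$ is minimal among the vectors of the models of $G$.*

*Proof.* Add $c-1$ copies of each variable of $V$, and let $G'$ state that $G$ holds and that each copy equals its original. With new variables $z_1,\ldots,z_c$, define
$$K_0=G'\wedge\bigwedge_j\neg z_j,\qquad K_i=G'\wedge\bigwedge_j(z_j\equiv F_{ij}).$$
These formulae are consistent, and the first claim is immediate.

The model of $K_i$ that extends $N$ differs from $I_N$ on exactly $\delta_i(N)$ variables. Every other model of $K_i$ differs from $I_N$ on a variable of $V$ and on its copies, hence on at least $c\geq\delta_i(N)$ variables. This proves the second claim for the Hamming distance. For the drastic distance $c=1$, and $I_N\models K_i$ exactly when $\delta_i(N)=0$.

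Since $K_0$ is alone in the first class and $(0)\prec(j)$, its models are strictly better than all others. The third claim follows. ∎

### 4.2 Hiding the reason for an exclusion

The priority ordering will encode a key $x$. The aim is a profile whose result depends on a prescribed bit $f(x)$ and on nothing else.

Each model of $K_0$ contains a guess $y$ of the key. Markers make a right guess better than a wrong one. If this were all, the result would disclose the key. Blocks are therefore used to make most models incomparable. A wrong guess will be comparable to a right one exactly when $f(y)\neq f(x)$. All models with $f(y)=f(x)$ then survive, and the right guesses do not stand out among them.

The difficulty is that the profile cannot depend on $x$. The following device overcomes it.

**Definition 4.** A *scheme* consists of a set of keys $X\subseteq\Sigma^\ell$, a set of labels $\Gamma=\{0,1\}^b$, pairwise disjoint sets $B_y\subseteq\Gamma^\ell$ for $y\in X$, and a function $\rho:X\times\Gamma^\ell\to\Gamma^\ell$. The *view* of a pair $(y,\lambda)\in X\times\Gamma^\ell$ from a key $x$ is the word whose $i$-th label is
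$$\lambda_i\ \text{ if }x_i=y_i,\qquad\rho(y,\lambda)_i\ \text{ otherwise.}$$
It is required that this view belongs to $B_y$ whenever $x\neq y$.

Seen from $y$ itself the view is $\lambda$, which is arbitrary. Seen from any other key, it identifies $y$.

Two schemes are used. The first is economical in sources. The second allows all binary strings as keys, and borrows the idea of bounded time-stamps [13]: a new label can be made recognizably more recent than the old ones.

**Lemma 4.** *There is a scheme in each of the following cases:*

1. *$|\Sigma|=4$, $b=2$, and every two keys differ in more than $2\ell/3$ positions;*
2. *$X=\{0,1\}^\ell$ and $b=2\ell$.*

*Proof.* In the first case, identify $\Gamma$ with $\Sigma$. Let $B_y$ contain the words that differ from $y$ in fewer than $\ell/3$ positions. These sets are disjoint. Let $\rho(y,\lambda)=y$. The view from $x\neq y$ may differ from $y$ only where $x_i=y_i$, that is, in fewer than $\ell/3$ positions.

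In the second case, a label is a pair $(p,e)$ of strings of $\ell$ bits. Consider a word with labels $(p_i,e_i)$. For $i<j$, say that position $i$ *beats* position $j$ if the $j$-th bit of $e_i$ differs from the $i$-th bit of $e_j$. Otherwise, $j$ beats $i$.

The word is in $B_y$ if there is a nonempty set $A$ of positions such that every $i\in A$ has $p_i=y$ and beats every position outside $A$. If a word were in $B_y$ and $B_{y'}$ with $y\neq y'$, the two sets of positions would be disjoint, and their elements would beat each other. The sets $B_y$ are therefore disjoint.

Let $\rho(y,\lambda)_i=(y,e)$, where $e$ is chosen so that this label at position $i$ beats the label $\lambda_j$ at position $j$, for every $j\neq i$. This is possible because each $j$ constrains a different bit of $e$. The view from $x\neq y$ is in $B_y$, as shown by $A=\{i\mid x_i\neq y_i\}$. ∎

A scheme determines the sources, their orderings and the distances as follows.

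**Sources.** For every position $i$ and symbol $\sigma\in\Sigma$ there is a *cell* $(i,\sigma)$, made of $b$ blocks and one marker.

**Orderings.** Given a key $x$, the cells $(i,x_i)$ are called *active*. After $K_0$, the ordering $P_x$ has four groups of classes: the blocks of the active cells, the markers of the active cells, the other blocks, the other markers. The order within each group is arbitrary.

**Nodes.** Let $f:X\to\{0,1\}$ be nonconstant. A *node* is a pair $(y,\lambda)$ such that $\lambda\in B_z$ for some key $z$ with $f(z)\neq f(y)$. The sets $B_z$ are nonempty, since they contain the views from other keys. Hence every key $y$ occurs in some node.

**Distances.** The node $(y,\lambda)$ has a label and a marker distance in every cell $(i,\sigma)$:

| | label | distance from the marker |
|---|---|---|
| $\sigma=y_i$ | $\lambda_i$ | $0$ |
| $\sigma\neq y_i$ | $\rho(y,\lambda)_i$ | $1$ |

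Its vector on the $j$-th block of the cell is $u^0$ or $u^1$, according to the $j$-th bit of the label.

Nodes and distances do not depend on $x$. The labels of a node in the active cells form its view from $x$.

**Lemma 5.** *Under $P_x$, the node $(y,\lambda)$ is minimal if and only if $f(y)=f(x)$.*

*Proof.* Let $v$ be the view of $(y,\lambda)$ from $x$.

Assume $f(y)\neq f(x)$. Then $y\neq x$, so $v\in B_y$. It follows that $(x,v)$ is a node, and its view from $x$ is also $v$. The two nodes therefore coincide on the active blocks. The node $(x,v)$ is at distance $0$ from all active markers, while $(y,\lambda)$ is at distance $1$ from at least one. Hence $(x,v)<(y,\lambda)$.

Assume now $f(y)=f(x)$, and suppose that $(y',\lambda')<(y,\lambda)$ for some node. On a block, two nodes have either the same vector or incomparable ones. Since the active blocks come first, the two nodes have the same view $v$. Moreover $y'=y$, as shown by two cases.

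- If $y\neq x$ then $v\in B_y$. Were $y'=x$, the view $v$ would be $\lambda'$, which belongs to some $B_z$ with $f(z)\neq f(x)=f(y)$. This contradicts disjointness. Hence $y'\neq x$, so $v\in B_{y'}$ and $y'=y$.
- If $y=x$ then $(y,\lambda)$ is at distance $0$ from all active markers. Were $y'\neq x$, the first class on which the nodes differ would be an active marker favoring $(y,\lambda)$. Hence $y'=y$.

Since $y'=y$, the nodes coincide on all markers. They may differ only on blocks, so they are equivalent or incomparable. This contradicts $(y',\lambda')<(y,\lambda)$. ∎

The first scheme needs an error-correcting code. Over an alphabet of four symbols, concatenation gives linear codes of positive rate for every relative distance below $3/4$, constructible in polynomial time [7, 27]. In particular, $q+1$ bits can be encoded by $\ell=O(q)$ symbols so that every two codewords differ in more than $2\ell/3$ positions.

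**Theorem 3.** *Let the aggregation be partial. For every $q$ there are $O(q)$ sources and priority orderings $P_\xi$, for $\xi\in\{0,1\}^q$, with classes of at most $k$ sources and with the following property. From every formula $H$ over $q$ variables, a profile can be built in polynomial time whose result under $P_\xi$ is*
$$K_0\wedge a\ \text{ if }\xi\models H,\qquad K_0\wedge\neg a\ \text{ otherwise},$$
*for every $\xi$. Here $a$ is a variable, and both formulae are consistent.*

*The variables of the profile do not depend on $H$, and their number is polynomial in $q$. The same construction applies to a circuit $H$, with a number of additional variables linear in its size.*

*Proof.* Let $C$ be the code just described. Use the first scheme of Lemma 4, with the codewords as keys. There are $4\ell(2k+1)+1=O(q)$ sources.

For a bit $\eta_0$ and a string $\eta$ of $q$ bits, define
$$f(C(\eta_0,\eta))=\eta_0\oplus H(\eta).$$
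The extra bit makes $f$ nonconstant. The ordering $P_\xi$ is that of the key $C(0,\xi)$, on which $f$ has the value $H(\xi)$.

The formula $G$ has variables for two messages, for their codewords $y$ and $z$, for a word $\lambda$, and the variable $a$. It states that:

1. $y$ and $z$ encode the two messages;
2. $\lambda$ differs from $z$ in fewer than $\ell/3$ positions;
3. $a\equiv f(y)$ and $\neg a\equiv f(z)$.

The first two conditions are checked by circuits of size polynomial in $q$, which become formulae with one variable per gate. The third takes two copies of $H$, applied to the messages. It needs variables for gates only if $H$ is a circuit.

The pairs $(y,\lambda)$ in the models of $G$ are exactly the nodes. Each distance depends only on one symbol of $y$ and one label of $\lambda$, so the formulae $F_{ij}$ of Lemma 3 have constant size.

By Lemmas 3 and 5, the result consists of the models of $K_0$ with $f(y)=H(\xi)$, that is, with $a=H(\xi)$. Both values of $a$ occur in models of $K_0$, because every key occurs in some node. ∎

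The learner receives the whole result, yet it finds in it only the bit $H(\xi)$. The choice of $H$ belongs to whoever provides the profiles.

### 4.3 Memory

The formulae $H$ are now drawn so that the bit $H(\xi)$ is useless to a learner that cannot remember $H$. They come from a standard construction by random tables, in the style of Siegel [25].

**Lemma 6.** *For all $q,s\geq1$ there is a distribution over formulae $H$ with $q$ variables, of size polynomial in $q$ and $s$, such that the values of $H$ on any $2s$ or fewer distinct strings are independent uniform bits.*

*Proof.* Take a field $\mathbb F$ of characteristic two with $2sq\leq|\mathbb F|<4sq$. For $\xi\in\{0,1\}^q$ let $p_\xi(\alpha)=\sum_j\xi_j\alpha^{j-1}$. Draw independent uniform bits $T_\alpha(\beta)$ for all $\alpha,\beta\in\mathbb F$, and define
$$H(\xi)=\bigoplus_{\alpha\in\mathbb F}T_\alpha(p_\xi(\alpha)).$$

Two distinct polynomials $p_\xi$ agree on fewer than $q$ points. Among at most $2s$ strings, each therefore has a point $\alpha$ where its polynomial differs from all the others. Its value of $H$ contains a random bit that no other value contains. This proves independence and uniformity.

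For fixed $\alpha$ and $\beta$, the condition $p_\xi(\alpha)=\beta$ is a conjunction of $\log_2|\mathbb F|$ parity conditions on $\xi$. The function $H$ is the parity of at most $|\mathbb F|^2$ such conjunctions. Since parity has formulae of quadratic size, $H$ has polynomial size. ∎

The next lemma says that $s$ bits extracted from an example hardly depend on whether its result is true or random.

**Lemma 7.** *Let $H$ be drawn as in Lemma 6, let $\xi$ be uniform in $\{0,1\}^q$ and let $\beta$ be a uniform bit, all independent. Let $\Phi$ be a randomized function of a formula and a bit, with at most $2^s$ values. The total variation distance between $(\xi,\Phi(H,H(\xi)))$ and $(\xi,\Phi(H,\beta))$ is at most $\sqrt{s/2^{q+1}}$.*

*Proof.* Let $N=2^q$, and let $\Delta$ be the distance to be bounded. For each value $M$ of $\Phi$ and each fixed $H$, define
$$g_M(H)=\tfrac12\bigl(\Pr[\Phi(H,0)=M]-\Pr[\Phi(H,1)=M]\bigr).$$
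Then $\sum_M|g_M(H)|\leq1$.

Given $\xi$, the probabilities of $M$ in the two distributions differ by $\mathbb E_H[(-1)^{H(\xi)}g_M(H)]$. Let $\theta_{\xi,M}\in\{-1,1\}$ be the sign of this number, and let
$$Z_M(H)=\sum_\xi\theta_{\xi,M}(-1)^{H(\xi)}.$$
The signs do not depend on $H$. It follows that
$$2\Delta=\frac1N\,\mathbb E_H\sum_Mg_M(H)Z_M(H)\leq\frac1N\,\mathbb E_H\max_M|Z_M(H)|.$$

Expand $Z_M^{2s}$ as a sum over sequences of $2s$ strings. By Lemma 6, a term has expectation zero unless every string occurs in it an even number of times, in which case the term is $1$. The number of such sequences is at most $1\cdot3\cdots(2s-1)\cdot N^s\leq(sN)^s$. Therefore,
$$\mathbb E\max_M|Z_M|\leq\Bigl(\sum_M\mathbb E\,Z_M^{2s}\Bigr)^{1/(2s)}\leq\sqrt{2sN}.$$
This gives $\Delta\leq\sqrt{s/(2N)}$. ∎

In what follows, the learner is only asked to guess the value of $a$ in the result. A prediction yields such a guess, by checking whether it contains a fixed model of $K_0\wedge a$. If the prediction is right, so is the guess.

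**Theorem 4.** *Let the aggregation be partial. There is $\varepsilon>0$ such that, for all large $m$ and all $s\geq1$, there are a distribution over priority orderings of $m$ sources and a distribution over profiles with these properties.*

1. *The number of variables is polynomial in $m$ and does not depend on $s$. The size of the profiles is polynomial in $m$ and $s$.*
2. *Every result is $K_0\wedge a$ or $K_0\wedge\neg a$.*
3. *If the ordering is drawn once and the profiles are drawn independently, every learner with $s$ bits of memory guesses $a$ in round $t$ with probability at most*
$$\frac12+t\sqrt s\,2^{-\varepsilon m}.$$

*Proof.* Apply Theorem 3 with the largest $q$ that needs at most $m$ sources, so that $q=\Omega(m)$. Any remaining sources provide $\mathsf{true}$ and form singleton classes at the end. The ordering is $P_\xi$ for a uniform $\xi$. The profiles are those of the formulae of Lemma 6. The first two properties follow.

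For $0\leq j\leq t$, define experiment $j$ as follows. In the first $j$ rounds, the result announced to the learner is $K_0\wedge a$ or $K_0\wedge\neg a$ according to a fresh random bit. In the later rounds it is the true result. The learner succeeds if its guess in round $t$ agrees with the result then announced.

Experiment $0$ is the real one. In experiment $t$, the probability of success is $1/2$.

Compare experiments $j-1$ and $j$. In both, the memory before round $j$ has the same distribution, and is independent of $\xi$ and of the formula $H$ of that round. Fix its content. Let $\Phi$ map $H$ and the announced bit to the memory after the round if $j<t$, and to the indicator of success if $j=t$.

The two experiments differ only in the bit given to $\Phi$, which is $H(\xi)$ in the first and random in the second. What follows depends only on $\xi$, on the value of $\Phi$ and on fresh randomness. By Lemma 7, the probabilities of success differ by at most $\sqrt{s/2^{q+1}}$. Summing over $j$ proves the claim. ∎

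The exponent is optimal up to a logarithmic factor. With $O(m\log m)$ bits, a learner can try the priority orderings one after the other, moving on at each correction. It makes at most $m^m$ corrections.

### 4.4 Time

Theorem 4 leaves open the possibility of storing the examples. Time then becomes the obstacle. The running time of a learner includes that of deciding whether a given model is in its prediction.

A random sequence of bits is *pseudorandom* if no family of polynomial-size circuits distinguishes it from a uniform one with non-negligible advantage. Two assumptions are considered.

**One-way functions.** There are functions that are one-way against polynomial-size circuits. This implies the existence of a polynomial-time function $F$ such that $F(\xi,1),\ldots,F(\xi,T(q))$ is pseudorandom for every polynomial $T$, where $\xi$ is uniform in $\{0,1\}^q$ [10, 12].

**Local generators.** For every polynomial $T$ there are a constant $\ell$ and functions from $q$ bits to $T(q)$ bits whose output on a uniform input is pseudorandom, and whose output bits each depend on at most $\ell$ input bits. Candidates are given in [2, 9]. A variant with constant advantage is assumed in [5].

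**Theorem 5.** *Let the aggregation be partial, and let $T$ be a polynomial. Under either assumption, for all large $q$ there are $O(q)$ sources, a distribution over their priority orderings and a sequence of $T(q)$ profiles, all with results $K_0\wedge a$ or $K_0\wedge\neg a$, such that no polynomial-time learner guesses $a$ in any given round with probability non-negligibly above $1/2$.*

*With one-way functions, the size of each profile is bounded by a polynomial in $q$ that does not depend on $T$. With local generators, the number of variables is a constant that depends on $T$, as does the constant in $O(q)$.*

*Proof.* In both cases the ordering is determined by a uniform $\xi\in\{0,1\}^q$. It suffices to make the values of $a$ in the results pseudorandom. Indeed, given a sequence of bits, a circuit can simulate the first $t-1$ examples and check whether the next guess of the learner equals the $t$-th bit. On uniform bits this happens with probability $1/2$.

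With one-way functions, the $t$-th profile is that of Theorem 3 for a circuit computing $\xi\mapsto F(\xi,t)$.

With local generators, take a cell $(i,\sigma)$ with $2\ell$ blocks for every $i\leq q$ and $\sigma\in\{0,1\}$. The ordering consists of $K_0$ and the four groups of Section 4.2, the active cells being $(i,\xi_i)$.

The $t$-th output bit is a function $f$ of some $\ell$ positions of $\xi$. For large $q$ it is nonconstant, since a constant bit would distinguish the output from a uniform one. Build the nodes for $f$ from the second scheme of Lemma 4, on the cells of these $\ell$ positions. All nodes are at distance $0$ from the sources of the other cells, which therefore affect no comparison.

Lemma 5 applies: the minimal nodes are those whose value $f(y)$ is the $t$-th output bit. The number of nodes is bounded by a function of $\ell$. They can thus be listed by a formula $G$ over a constant number of variables, one of which is $a\equiv f(y)$. Lemma 3 gives the profile. ∎

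Since $T$ is arbitrary, either assumption excludes polynomial-time learners with polynomially many corrections. With local generators, the difficulty cannot be attributed to propositional reasoning, because the variables are so few. Combining this case with Theorem 2 gives the following.

**Corollary 1.** *Assume that local generators exist, and consider profiles with at most $\log_2m$ variables. A semantics with a regular aggregation has a polynomial-time learner making polynomially many corrections if and only if the aggregation is total.*

### 4.5 Characterization

Merging under a constraint $\mu$ selects the models that are minimal among those of $\mu$. Let $R_\mu$ denote this result. Postulate IC8 [16] requires that $R_{\mu\wedge\nu}\models R_\mu$ whenever $R_\mu\wedge\nu$ is consistent. Its connection with total preorders is well known. The following theorem shows that it is also the exact condition for learning by examples.

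**Theorem 6.** *For every semantics as in Definition 1, the following conditions are equivalent:*

1. *it is learnable;*
2. *its aggregation is total;*
3. *it satisfies IC8 for every profile and every reliability.*

*Proof.* The second condition implies the first by Theorem 1. It also implies the third. If some model of $R_\mu$ satisfies $\nu$, by totality every model of $R_{\mu\wedge\nu}$ is equivalent to it, and is therefore in $R_\mu$.

Let now the aggregation be partial, and consider a learner with polynomial memory. In Theorem 4 all weights are one, and the number of variables is polynomial in $m$ regardless of $s$. The theorem thus applies with a bound $s$ on the memory that is polynomial in $m$.

In each of the first $\lfloor2^{\varepsilon m}/(4\sqrt s)\rfloor$ rounds, a correction occurs with probability at least $1/4$. By averaging, some ordering and some sequence of profiles cause exponentially many expected corrections. The first condition fails.

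For the third condition, order $K_0$ first, then a block, then a marker. Lemma 3 gives a profile where $K_0$ has three models $I$, $J$ and $L$, with vectors $(u^0;0)$, $(u^0;1)$ and $(u^1;0)$. Here $I<J$, and $L$ is incomparable with both.

Let $\mu=\mathsf{true}$, and let $\nu$ have the models $J$ and $L$. Then $R_\mu=\{I,L\}$ is consistent with $\nu$, but $R_{\mu\wedge\nu}=\{J,L\}$ does not entail it. ∎

## 5 What to do in case of unlearnability

A partial aggregation may be the appropriate one for an application. Two remedies are then available.

The first is to keep examples and accept a long computation. Few examples need to be kept.

**Theorem 7.** *Every semantics has a learner that makes at most $m\log_2(mW)$ corrections and stores only the examples on which it is corrected.*

*Proof.* Among the reliabilities that agree with the stored examples, predict the result generated by the largest number. After a wrong prediction, at most half of them agree with the new example. ∎

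The obstacle in Theorem 4 is therefore not a lack of information in the examples. They contain enough, but it cannot be condensed as they arrive.

The second remedy is to ask for a reason. A correction is *explained* if, whenever the prediction contains a model that is not in the result, the learner is given one such model $I$ and a model $J<I$. This is the information that Section 4.2 hides. With it, the standard algorithm for learning decision lists [3] applies.

**Theorem 8.** *If corrections are explained, priority base merging has a learner with at most $m(2m+1)$ corrections and $O(m\log m)$ bits of memory.*

*Proof.* Consider the following $2m+1$ rules for deciding whether $J<I$:

- for each $i$, answer *no* if $I\models K_i$ and $J\not\models K_i$;
- for each $i$, answer *yes* if $J\models K_i$ and $I\not\models K_i$;
- answer *no* unconditionally.

List the rules class by class according to the hidden ordering, with the negative rules of each class before its positive ones and the unconditional rule last. The first applicable rule of this list gives the right answer.

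The learner keeps a level for each rule, initially $1$. It answers by an applicable rule of least level, breaking ties in a fixed way. It predicts the models $I$ for which no $J$ receives the answer *yes*.

Every correction identifies a wrong answer. If a model of the result was left out, the *yes* that excluded it was wrong. Otherwise, the explanation gives a pair whose *no* was wrong. The learner increases by one the level of the rule that gave the wrong answer.

The level of a rule never exceeds its position in the hidden list. Indeed, a rule that answers wrongly comes after the first applicable one. Its level is at most the level of that rule, which by induction is at most the position of that rule. The level is therefore smaller than its own position before the increase.

The total number of increases is at most $0+1+\cdots+2m=m(2m+1)$. ∎

In Example 1, an operator who removes some possibilities should also point out, for one of them, a possibility that is preferable to it.

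## 6 Conclusions

Reliability is derived from examples in order to be used again. For the semantics considered here, this can be done with polynomial memory and polynomially many corrections exactly when the aggregation is total. It can for weighted sums, with any number of sources. It cannot for priority base merging, even when all examples come from one ordering whose classes have at most two sources.

The cause is that incomparability lets a merging evaluate an arbitrary function of the ordering while disclosing only its value. Postulate IC8 rules this out. It is usually motivated as a requirement of rationality, and Theorem 6 gives it an operational justification.

The memory bound uses formulae that are longer than the memory of the learner. Some such condition is necessary, by Theorem 7. The time bounds rest on cryptographic assumptions. Neither says that the examples of a particular application are hard. Identifying natural distributions on which partial aggregations can be learned remains open, as does the case of examples that only approximately agree with a single reliability.
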